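\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{corollary}[thm]{COROLLARY}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ko}{\mathring{K}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Border Avoidance: Sharp Regularity for Borders and Coefficients\\ and a Coupling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
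\maketitle

\begin{abstract}
When a controlled diffusion with Lipschitz coefficients can be kept in a compact domain of class $C^{2,1}$, it can also be kept off the border \cite{BFQ,Goreac}. We determine how much regularity this requires. Let the bounded drift and diffusion coefficients have concave continuity moduli $\beta$ and $\gamma$. Let the border of the closed set $K$ be locally a graph with concave modulus $\omega$, or satisfy a weaker translation condition. First, we prove that if
\[\int_0^1\frac{r\,dr}{r\beta(\omega(r))+\gamma(\omega(r))^2}=\infty,\]
then approximate viability of $K$ is equivalent to exact viability of its interior. No convexity is needed, and the controls are piecewise constant and adapted to the Brownian motion. For Lipschitz coefficients this covers all Lipschitz domains, and the modulus $\omega(r)=r\sqrt{\ln(1/r)}$. Second, whenever the integral converges, we construct a viable compact set whose interior is not even near-viable. This is done in every dimension $N\ge2$ for the translation condition, and $N\geq 3$ for graphs. Finally, we obtain a pointwise border avoidance criterion on such sets for switched piecewise deterministic processes with finitely many modes.
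\end{abstract}

\noindent\textbf{\textit{MSC:}} 93E20; 60H10; 60J60; 49J53; 34H05

\section{Introduction}
A set is \textit{viable} for the control system
\begin{equation}\label{SDE}
dX_t^{x,u}=b\left(X_t^{x,u},u(t)\right)dt+\sigma\left(X_t^{x,u},u(t)\right)dW_t,\qquad X_0^{x,u}=x\in\R^N,
\end{equation}
if, from each of its points, some control keeps the trajectory inside it. For closed sets $K$ this property has been characterized by tangency conditions and through viscosity solutions, with no smoothness required of $K$ (e.g.\ \cite{Aubin,BJ,BPQR}). Less is known about \textit{border avoidance}, that is, about keeping the trajectory in the interior $\Ko$.

Cannarsa, Da Prato and Frankowska \cite{CDF} showed that a piecewise $C^{2,1}$ domain is invariant for a diffusion with Lipschitz coefficients exactly when its interior is. For controlled diffusions, Buckdahn, Frankowska and Quincampoix \cite{BFQ} characterized the viability of open sets with $C^{2,1}$ border under Lipschitz dynamics. They proved it equivalent to the viability of the closure under a convexity assumption, and they showed by examples that the equivalence can fail when the border or the coefficients are irregular. Goreac \cite[Theorem 4.6]{Goreac} obtained a counterpart for near-viability, where a small expected time outside the set is tolerated. His theorem concerns compact domains of class $C^{2,1}$ and bounded Lipschitz coefficients; he also indicates an extension to piecewise $C^{2,1}$ domains and discusses how far the Lipschitz assumption is needed. For uncontrolled equations with non-Lipschitz coefficients, a sufficient condition for the non-attainment of a smooth border is given in \cite[Section 6]{ABI}. These works rely on second derivatives of the signed distance or of a defining function.

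We have three aims. To describe them, let $\beta$ and $\gamma$ be concave continuity moduli in space for the bounded coefficients $b$ and $\sigma$, let $\omega$ be a concave modulus for the border (Definition \ref{DefReg}), and set
\begin{equation}\label{DefI}
I(\omega,\beta,\gamma):=\int_0^1\frac{r\,dr}{r\beta(\omega(r))+\gamma(\omega(r))^2}.
\end{equation}

The first aim is a necessary condition. If $I<\infty$ and $N\geq2$, Theorem \ref{ThmNec} provides a system and a compact set with these moduli such that $K$ is viable and $\Ko$ is not near-viable. The border is locally a graph when $N\ge3$. In particular, for Lipschitz coefficients no H\"older exponent below $1$ is enough for the border.

The second and main aim is the converse. If $I=\infty$, Theorem \ref{ThmMain} shows that the weakest form of viability of $K$ gives the strongest form of viability of $\Ko$: a piecewise constant control, adapted to $W$, keeps the trajectory in $\Ko$ at all times with probability one. Thus near-viability of $\Ko$ in \cite{Goreac} is replaced by exact viability, with no convexity assumption. The set need not be compact, and neither its border nor the coefficients need to be Lipschitz. For Lipschitz coefficients, the exact condition that replaces $C^{2,1}$ regularity is $\int_0^1r\,\omega(r)^{-2}dr=\infty$. For Lipschitz domains, $I=\infty$ is the integral condition of the multidimensional uniqueness theorem of Watanabe and Yamada \cite{WY}.

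The proof does not use a Hamilton--Jacobi--Bellman equation. We couple the trajectory with an auxiliary one, which starts from a translated point, receives the same control and nearly stays in $K$. When the coupling deteriorates, we restart it at half the scale. The integral $I$ measures the total duration of these stages. Several ingredients have a history. Inward translations are a standard device for state constraints \cite{Soner}. Steering with an auxiliary viable motion goes back to the control with a guide of Krasovskii and Subbotin \cite{KS}. For an elementary non-attainment argument for uncontrolled Lipschitz equations, see \cite{Lyons}.

Third, we treat switched piecewise deterministic processes. For finitely many modes, Theorem \ref{ThmPDMP} extends the criterion of \cite[Theorem 5.2]{Goreac} to rough borders and non-Lipschitz vector fields.

Section \ref{SecPrelim} contains the definitions and three tools. Sections \ref{SecNec}, \ref{SecMain} and \ref{SecPDMP} present the three results in the order above. The proofs are collected in Section \ref{SecProofs}.

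\section{Preliminaries}\label{SecPrelim}
\subsection{Notation and Definitions}
We write $\norm{\cdot}$ for the Euclidean norm of vectors and matrices, $B(x,r)$ for the \textit{closed} ball and $d_O$ for the distance to a set $O$. The set $K\subset\R^N$ is always closed, with $\partial K\neq\emptyset$, and $\delta_K(x):=d_{\partial K}(x)$ for $x\in K$. Convergence in probability, uniformly on bounded time intervals, is abbreviated u.c.p.

A \textit{modulus} is a continuous, concave, strictly increasing function $m:\R_+\to\R_+$ with $m(0)=0$ and $m(1)=1$. It is subadditive and satisfies $m(cr)\le cm(r)$ for $c\ge1$, and $m(r)\ge r$ on $[0,1]$. Only its behavior near $0$, up to constant factors, will matter. Throughout, $\omega$ is a modulus, each of $\beta,\gamma$ is a modulus or identically zero, and they are not both zero.

We work on a filtered probability space $(\Omega,(\F_t)_{t\geq0},\Prob)$ satisfying the usual conditions and carrying a $d$-dimensional $(\F_t)$-Brownian motion $W$. The augmented filtration of $W$ is $(\F^W_t)$. Deterministic systems are included by taking $d=0$ and $\Omega$ a singleton. The control space $U$ is a compact metric space, and the set $\mathcal U$ of admissible controls consists of the progressively measurable $U$-valued processes. A control is \textit{elementary} if it is $(\F_t^W)$-progressively measurable and, almost surely, piecewise constant with finitely many switches in every bounded interval.

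The system \eqref{SDE} is \textit{of class $(\beta,\gamma)$} if $b$ and $\sigma$ are continuous on $\R^N\times U$, bounded in norm by some $\Lambda$, and, for some $L\ge1$ and all $x,y,u$,
\[\norm{b(x,u)-b(y,u)}\le L\beta(\norm{x-y}),\qquad \norm{\sigma(x,u)-\sigma(y,u)}\le L\gamma(\norm{x-y}).\]
It is \textit{well-posed} if \eqref{SDE} has a pathwise unique solution for all $x\in\R^N$ and $u\in\mathcal U$. It is \textit{convex} if the sets $\{(b(x,u),\sigma\sigma^*(x,u)):u\in U\}$ are convex.

\begin{definition}\label{DefViab}
Consider a well-posed system.
\begin{itemize}
\item[i.] A Borel set $O$ is \textit{viable} if for each $x\in O$ there is $u\in\mathcal U$ such that, almost surely, $X_t^{x,u}\in O$ for all $t\ge0$.
\item[ii.] It is \textit{near-viable} if $\inf_{u\in\mathcal U}\E\int_0^\infty e^{-t}\ind_{O^c}(X_t^{x,u})\,dt=0$ for each $x\in O$.
\item[iii.] The closed set $K$ is \textit{approximately viable} if $\inf_{u\in\mathcal U}\E\int_0^\infty e^{-t}\left(1\wedge d_K(X_t^{x,u})\right)dt=0$ for each $x\in K$.
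\end{itemize}
\end{definition}
For closed sets each notion implies the next one. The second is the one used in \cite{Goreac}. Replacing $e^{-t}$ by $e^{-\lambda t}$, with $\lambda>0$, changes nothing.

\begin{definition}\label{DefReg}
\begin{itemize}
\item[i.] The set $K$ is \textit{of class $C^{0,\omega}$} if, near each point of $\partial K$ and in suitable orthonormal coordinates $(x',x_N)$, it coincides with $\{x_N\ge\phi(x')\}$, where $\abs{\phi(x')-\phi(y')}\le C\omega(\norm{x'-y'})$ for some $C$.
\item[ii.] The set $K$ is \textit{$\omega$-regular} if each $p\in\partial K$ admits $R,C>0$ such that, for every small enough $r>0$, some vector $w$ satisfies
\begin{equation}\label{Translation}
\norm{w}\le C\omega(r)\quad\text{and}\quad \big(K\cap B(p,R)\big)+B(w,r)\subset K.
\end{equation}
\end{itemize}
\end{definition}

\begin{remark}\label{RemReg}
\begin{itemize}
\item[i.] A set of class $C^{0,\omega}$ is $\omega$-regular: take $w=(0,r+C\omega(r))$. An $\omega$-regular set is the closure of its interior, since $p+w\in\Ko$ in \eqref{Translation}. For $\omega(r)=r$, the class $C^{0,\omega}$ consists of the closed Lipschitz domains. It includes all closed convex sets with nonempty interior.
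\item[ii.] Suppose that $K=\{h_1\ge0,\dots,h_m\ge0\}$ near $p$, where the $h_j$ vanish at $p$ and have modulus $C\omega$. Suppose also that, for some vector $e$ and some $c>0$, one has $h_j(x+se)\ge h_j(x)+cs$ for all $j$, all $x$ near $p$ and all small $s\geq0$. Then $K$ is of class $C^{0,\omega}$ near $p$. Indeed, we may assume that $e$ is the last basis vector. The function $\min_jh_j$ has the same two properties. Near $p$, it therefore has exactly one zero $(x',\phi(x'))$ on each line parallel to $e$, and $c\abs{\phi(x')-\phi(y')}\le C\omega(\norm{x'-y'})$.
\end{itemize}
\end{remark}

\subsection{Some Tools}
For integers $k\ge0$, set
\begin{equation}\label{Scales}
r_k:=\omega^{-1}(2^{-k}),\qquad\beta_k:=\beta(2^{-k}),\qquad\gamma_k:=\gamma(2^{-k}),\qquad t_k:=\left(\frac{\beta_k}{r_k}+\frac{\gamma_k^2}{r_k^2}\right)^{-1}.
\end{equation}
Concavity gives $r_{k+1}\le r_k/2$, $r_k\le2^{-k}$ and $t_k\le1$. The number $t_k$ is the order of the time that a drift of size $\beta_k$ and a noise of size $\gamma_k$ need to produce a displacement $r_k$.

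\begin{proposition}\label{PropDyadic}
One has $\frac38\sum_{k\ge0}t_k\le I(\omega,\beta,\gamma)\le4\sum_{k\ge0}t_k$.
\end{proposition}

The next statement is of a classical type (cf.\ \cite{WY,FZ}). We prove it because we need it for controlled equations and under exactly these assumptions.

\begin{proposition}\label{PropWP}
If $I(\omega,\beta,\gamma)=\infty$, every system of class $(\beta,\gamma)$ has the following properties.
\begin{itemize}
\item[i.] It is well-posed, and $X^{x,u}$ is the u.c.p.\ limit of its Euler approximations.
\item[ii.] If $u=u'$ before a stopping time $\tau$, then $X^{x,u}=X^{x,u'}$ up to time $\tau$.
\item[iii.] If $u^n\to u$ in $dt\otimes\Prob$-measure on bounded intervals, then $X^{x,u^n}\to X^{x,u}$ u.c.p.
\item[iv.] If $x_n\to x$ and the $u^n\in\mathcal U$ are arbitrary, then $X^{x_n,u^n}-X^{x,u^n}\to0$ u.c.p.
\end{itemize}
\end{proposition}

The last tool replaces the smoothness of the signed distance.

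\begin{proposition}\label{PropCharts}
Let $K$ be $\omega$-regular. There exist points $p_i\in K$, radii $R_i\in(0,1]$, constants $C_i\ge1$, integers $\kappa_i\geq 0$ and vectors $(v_{i,k})_{k\ge\kappa_i}$, with $i$ ranging over a subset of $\mathbb N$, such that:
\begin{itemize}
\item[i.] the balls $B(p_i,R_i)$ cover $K$, and a bounded set contains $p_i$ for only finitely many $i$;
\item[ii.] $\norm{v_{i,k}}\le2C_i2^{-k}$;
\item[iii.] if $k\ge\kappa_i$, $y\in B(p_i,3R_i)$ and $d_K(y-v_{i,k})\le r_k$, then $y-v_{i,k+1}\in K$ and $B(y,r_{k+1})\subset K$.
\end{itemize}
\end{proposition}

\section{On the Necessity of the Integral Condition}\label{SecNec}
\subsection{Two Examples}
The first example explains why, for non-convex systems, the property of $K$ to be compared with the viability of $\Ko$ is approximate viability.

\begin{example}\label{ExDisc}
Let $K$ be the closed unit disc, $U=\{-1,1\}$, $b(x,u)=(u,0)$ and $\sigma=0$. Switching fast enough shows that $\Ko$ is viable. The trajectory issued from $(0,1)$ lies in $K$ only when its first coordinate vanishes. This is a null set of times, because the derivative of a Lipschitz function is zero almost everywhere on a level set. So $K$ is not near-viable. In the absence of convexity, the implication from $\Ko$ to $K$ in \cite[Theorem 4.6]{Goreac} must therefore be read with Definition \ref{DefViab} iii.\ for $K$.
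\end{example}

In the rest of this section, $W$ is one-dimensional and $U=\{(u_0,u_1,u_2)\in\R_+^3:u_0+u_1+u_2=1\}$. The coordinates of the trajectory are denoted by $X^1,\dots,X^N$.

\begin{example}\label{ExCusp}
For $q\in(1,2]$, the compact planar domain $K=\{0\le x_2\le1,\ \abs{x_1}\le x_2^q/q\}$ has a H\"older border of exponent $1/q$. The system
\[dX^1_t=(u_1-u_2)\,dt+\sqrt{u_0}\,\big(1\wedge|X_t^2|\big)\,dW_t,\qquad dX_t^2=-(u_1+u_2)\,dt\]
is convex, and its coefficients are bounded and Lipschitz in space. The set $K$ is viable, but the infimum in Definition \ref{DefViab} ii.\ for $O=\Ko$ is positive at every $x\in\Ko$. This is checked in Section \ref{SubProofNec}.
\end{example}

\subsection{The Necessary Condition}
A different mechanism reaches the exact threshold.

\begin{thm}\label{ThmNec}
Assume that $I(\omega,\beta,\gamma)<\infty$ and $N\ge2$. There exist a well-posed convex system of class $(\beta,\gamma)$ and a compact, connected, $\omega$-regular set $K\subset\R^N$ such that $K$ is viable and $\Ko$ is not near-viable. If $N\ge3$, the set $K$ is of class $C^{0,\omega}$.
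\end{thm}

The construction is explicit. Extend $\omega$ to an odd function and set
\begin{equation}\label{BadK}
\begin{aligned}
K&:=\{x\in\R^2:\ 0\le\omega(x_1)\le x_2\le1\}&&\text{if }N=2,\\
K&:=\{x\in\R^3:\ -1\le x_3\le\omega(x_1)\le x_2\le1\}\times[0,1]^{N-3}&&\text{if }N\ge3.
\end{aligned}
\end{equation}
With the convention $x_3=0$ when $N=2$, let $\ell(x):=1\wedge\abs{x_2-x_3}$ and consider
\begin{equation}\label{BadSystem}
\left\{\begin{aligned}
dX_t^1&=-\big(u_0\,\beta(\ell(X_t))+u_1\big)dt+\sqrt{u_0}\,\gamma(\ell(X_t))\,dW_t,\\
dX_t^2&=-u_2\,dt,\qquad dX_t^j=0\quad(j\ge3).
\end{aligned}\right.
\end{equation}
The system can rest only where $\ell=0$, and such points of $K$ lie on the border. In the slice $x_3=0$, each of the three pure controls turns out to be usable only for a bounded expected time without leaving $\Ko$.

\section{Border Avoidance for Controlled Diffusions in Rough Sets}\label{SecMain}
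Our main result is the following.

\begin{thm}\label{ThmMain}
Assume that $I(\omega,\beta,\gamma)=\infty$. Let the system \eqref{SDE} be of class $(\beta,\gamma)$ and let $K\subset\R^N$ be closed and $\omega$-regular. The following assertions are equivalent.
\begin{itemize}
\item[i.] $K$ is approximately viable.
\item[ii.] $\Ko$ is near-viable.
\item[iii.] $\Ko$ is viable.
\item[iv.] For every $x\in\Ko$ there is an elementary control $u$ with $\Prob\big(X_t^{x,u}\in\Ko\text{ for all }t\ge0\big)=1$.
\end{itemize}
In particular, they all hold if $K$ is viable or near-viable.
\end{thm}

Together with Theorem \ref{ThmNec}, this gives an exact criterion.

\begin{corollary}\label{CorSharp}
Let $N\ge2$. The implication ``$K$ viable $\Rightarrow$ $\Ko$ near-viable'' holds for all compact $\omega$-regular sets $K\subset\R^N$ and all well-posed systems of class $(\beta,\gamma)$ if and only if $I(\omega,\beta,\gamma)=\infty$. For $N\ge3$, the same is true with ``of class $C^{0,\omega}$'' in place of ``$\omega$-regular''.
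\end{corollary}

\begin{remark}
\begin{itemize}
\item[i.] In the main special cases, $I=\infty$ reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
$b$ and $\sigma$ Lipschitz & $\int_0^1r\,\omega(r)^{-2}\,dr=\infty$\\
$b$ Lipschitz, $\sigma$ independent of $x$ & $\int_0^1\omega(r)^{-1}\,dr=\infty$\\
$K$ a Lipschitz domain & $\int_0^1\big(\beta(r)+\gamma(r)^2/r\big)^{-1}dr=\infty$\\
\hline
\end{tabular}
\end{center}
If $\omega$, $\beta$, $\gamma$ behave near $0$ like $r\ln^{a}(1/r)$, $r\ln^{a'}(1/r)$, $r\ln^{a''}(1/r)$ with $a,a',a''\ge0$, the condition is that $a+a'\le1$ and $a+a''\le\frac12$.
\item[ii.] The corollary is a statement about classes of sets and systems. A particular pair may avoid the border although $I<\infty$. For planar sets of class $C^{0,\omega}$ we prove sufficiency, and failure for every H\"older exponent below $1$ (Example \ref{ExCusp}), but we do not determine the exact threshold.
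\end{itemize}
\end{remark}

For Lipschitz data, the construction also controls the distance to the border.

\begin{proposition}\label{PropMoments}
Let the system be of class $(\beta,\gamma)$ with $\beta(r)=\gamma(r)=r$, and let $K$ be an approximately viable compact Lipschitz domain. There are constants $(c_q)_{q>0}$ such that every $x\in\Ko$ admits a control $u$ as in Theorem \ref{ThmMain} iv.\ with
\[\E\Big[\sup_{t\le T}\delta_K(X_t^{x,u})^{-q}\Big]\le c_q\,e^{c_qT}\,\delta_K(x)^{-q}\qquad\text{for all }q,T>0.\]
\end{proposition}

We outline the proof that i.\ implies iv. Suppose that the current position $X$ satisfies $X-v_{i,k}\in K$. We start an auxiliary trajectory $Y$ at a point of $K$ close to $X-v_{i,k}$, choose a control which is likely to keep $Y$ very close to $K$, and apply this control to $X$ too. As long as $d_K(Y)+\norm{X-Y-v_{i,k}}\le r_k$, Proposition \ref{PropCharts} gives $X\in\Ko$ and $X-v_{i,k+1}\in K$. We stop before this inequality fails and repeat with $k+1$. A stage that goes badly is simply short, and it never puts $X$ on the border. This is why an approximate hypothesis gives an exact conclusion. Since $\norm{X-Y}$ is at most of order $2^{-k}$, the stage typically lasts at least a time of order $t_k$, and $\sum_kt_k=\infty$.

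The controls used in the stages come from the next lemma. A \textit{step control} on $[0,1)$ is a control which, for some $m$, is equal on each $[\frac jm,\frac{j+1}m)$ to an $\F_{j/m}$-measurable random variable with finitely many values. It is a \textit{Brownian step control} if these variables are Borel functions of $(W_s)_{s\le j/m}$. We then write it as $\alpha(W)$.

\begin{lem}\label{LemStep}
Assume that $I(\omega,\beta,\gamma)=\infty$ and that $K$ is approximately viable for a system of class $(\beta,\gamma)$. For all $a\in K$ and $\eta>0$, there is a Brownian step control $\alpha^{a,\eta}(W)$ such that
\[\Prob\Big(\sup_{t\le1}d_K\big(X_t^{a,\alpha^{a,\eta}(W)}\big)\ge\eta\Big)\le\eta.\]
\end{lem}

\begin{remark}
Assertion i.\ of Theorem \ref{ThmMain} is used only through this lemma, whose conclusion depends only on the Wiener measure. Hence iv.\ also follows from viability of $K$ in the weak formulation, in which the probability space is part of the control.
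\end{remark}

\section{An Application to Switched Piecewise Deterministic Processes}\label{SecPDMP}
We consider the switched processes $(\Gamma,X)$ of \cite[Section 5]{Goreac}, a subclass of those of Davis \cite{Davis}. We take a finite set $E$ of modes, as in the bacteriophage model studied in \cite{Goreac}. The data are vector fields $b(\xi,\cdot,\cdot)$ for $\xi\in E$, a bounded continuous intensity $\theta:E\times\R^N\times U\to\R_+$ and a transition matrix $Q$ on $E$.

A control is a sequence of Borel maps $u_n:E\times\R^N\times\R_+\to U$. Let $T_0=0$, let $T_n$ be the $n$-th jump time and let $(\xi,y)=(\Gamma_{T_n},X_{T_n})$. Until the next jump, the mode remains $\xi$ and
\[\dot X_t=b\big(\xi,X_t,u_n(\xi,y,t-T_n)\big).\]
That jump occurs at rate $\theta(\xi,X_t,u_n(\xi,y,t-T_n))$. It leaves $X$ unchanged and draws the new mode from $Q(\xi,\cdot)$. Viability and near-viability are defined as before.

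A vector $\nu$ is a \textit{proximal normal} to $K$ at $x\in K$ if $d_K(x+s\nu)=s\norm{\nu}$ for some $s>0$.

\begin{thm}\label{ThmPDMP}
Let $E$ be finite, let each $b(\xi,\cdot,\cdot)$ define a deterministic system of class $(\beta,0)$, and let $K$ be closed and $\omega$-regular. Assume that $\int_0^1\frac{dr}{\beta(\omega(r))}=\infty$. The following assertions are equivalent.
\begin{itemize}
\item[i.] $E\times\Ko$ is viable.
\item[ii.] $E\times\Ko$ is near-viable.
\item[iii.] $\min_{u\in U}\langle b(\xi,x,u),\nu\rangle\le0$ for all $\xi\in E$, all $x\in\partial K$ and all proximal normals $\nu$ to $K$ at $x$.
\end{itemize}
\end{thm}

For $N\ge2$ the integral condition cannot be weakened. Indeed, use the system \eqref{BadSystem} with $\gamma=0$ in every mode and take $\theta=0$. Then iii.\ holds, because $K$ is viable, and ii.\ fails.

\section{Proofs of the Results}\label{SecProofs}
\subsection{Estimates on Exit Times}
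Let $\tau\le\tau'$ be bounded stopping times. Let $M$ be a continuous process with $dM_t=f_t\,dt+g_t\,dW_t$ on $[\tau,\tau']$, where $\norm f\le F$ and $\norm g\le G$ on $(\tau,\tau')$ for constants $F,G$. The inequalities of Chebyshev and Doob give, for $s,\rho>0$,
\begin{equation}\label{Doob}
\Prob\Big(\sup_{\tau\le t\le(\tau+s)\wedge\tau'}\norm{M_t-M_\tau}\ge\rho\ \Big|\ \F_\tau\Big)\le\frac{2F^2s^2+8G^2s}{\rho^2}.
\end{equation}
If $F=A\beta_k$ and $G=A\gamma_k$ with $A\ge1$, it follows that
\begin{equation}\label{Exit}
\Prob\Big(\sup_{\tau\le t\le(\tau+s)\wedge\tau'}\norm{M_t-M_\tau}\ge\frac{r_k}2\ \Big|\ \F_\tau\Big)\le40A^2\frac s{t_k}.
\end{equation}
Indeed, this is trivial for $s\ge t_k$. For $s<t_k$, use \eqref{Doob} together with $\beta_k/r_k\le1/t_k$ and $\gamma_k^2/r_k^2\le1/t_k$.

\begin{lem}\label{LemDur}
Let $(\mathcal G_n)_{n\ge0}$ be a filtration. Let $\Delta_n\ge0$ be $\mathcal G_{n+1}$-measurable and $s_n\in[0,1]$ be $\mathcal G_n$-measurable, with $\Prob(\Delta_n<s_n\mid\mathcal G_n)\le\frac12$. Then $\sum_n\Delta_n=\infty$ almost surely on $\{\sum_ns_n=\infty\}$. If the $s_n$ are deterministic, then
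\[\Prob\Big(\sum_{j<n}\Delta_j\le T\Big)\le\exp\Big(T-\frac14\sum_{j<n}s_j\Big).\]
\end{lem}
\begin{proof}
We have $\E[e^{-\Delta_n}\mid\mathcal G_n]\le\frac12(1+e^{-s_n})\le1-\frac{s_n}4\le e^{-s_n/4}$. Hence $\exp\sum_{j<n}(s_j/4-\Delta_j)$ is a non-negative supermartingale starting from $1$. It is almost surely bounded, which gives the first claim. The second is Markov's inequality.
\end{proof}

\begin{lem}\label{LemStab}
Assume that $I(\omega,\beta,\gamma)=\infty$. Let $Z^n_t=S^n_t+\int_0^tf^n_s\,ds+\int_0^tg^n_s\,dW_s$, where the $S^n$ are continuous and adapted, $\norm{f^n}\le L\beta(\norm{Z^n})$ and $\norm{g^n}\le L\gamma(\norm{Z^n})$. If $S^n\to0$ u.c.p., then $Z^n\to0$ u.c.p.
\end{lem}
\begin{proof}
Since $\omega(r)\ge r$ on $[0,1]$, the integral $I$ also diverges when $\omega$ is replaced by the identity. We may thus assume that $r_k=2^{-k}$. By Proposition \ref{PropDyadic}, whose proof below is a direct computation, $\sum_kt_k=\infty$.

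Fix $T>0$, an index $n$ and integers $0\le l<m$. Let $\zeta:=\inf\{t:\norm{S_t^n}\ge2^{-m}\}$ and $M_t:=(Z^n-S^n)_{t\wedge\zeta}$. Put $\tau_m:=0$ and, for $k=m-1,\dots,l$,
\[\tau_k:=(\tau_{k+1}+1)\wedge\inf\big\{t\ge\tau_{k+1}:\ \norm{M_t-M_{\tau_{k+1}}}\ge2^{-k-1}\big\}.\]
By induction, $\norm M\le2^{-k}$ on $[0,\tau_k]$, so $\norm{Z^n}\le2^{1-k}$ before $\tau_k\wedge\zeta$. The coefficients of $M$ are therefore bounded by $2L\beta_k$ and $2L\gamma_k$ before $\tau_k$. By \eqref{Exit},
\[\Prob\Big(\tau_k-\tau_{k+1}<\frac{t_k}{320L^2}\ \Big|\ \F_{\tau_{k+1}}\Big)\le\frac12.\]
Lemma \ref{LemDur} bounds $\Prob(\tau_l\le T)$, and we obtain
\[\Prob\Big(\sup_{t\le T}\norm{Z_t^n}>2^{1-l}\Big)\le\Prob\Big(\sup_{t\le T}\norm{S^n_t}\ge2^{-m}\Big)+\exp\Big(T-\frac1{1280L^2}\sum_{k=l}^{m-1}t_k\Big).\]
Let $n\to\infty$ and then $m\to\infty$. As $l$ and $T$ are arbitrary, the lemma follows.
\end{proof}

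\subsection{Proofs for Section \ref{SecPrelim}}
\begin{proof}[Proof of Proposition \ref{PropDyadic}]
For $r\in[r_{k+1},r_k]$, concavity gives $\beta_k/2\le\beta(\omega(r))\le\beta_k$ and $\gamma_k/2\le\gamma(\omega(r))\le\gamma_k$. On this interval, the integrand of \eqref{DefI} is thus at least $r/(r_k\beta_k+\gamma_k^2)=rt_k/r_k^2$. It is at most $4r/(r\beta_k+\gamma_k^2)\le4t_k/r_k$. Integrate, use $r_{k+1}\le r_k/2$ and sum over $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropWP}]
Uniqueness and ii.\ follow from Lemma \ref{LemStab}, applied with $S^n=0$ to the difference of the two solutions stopped at $\tau$. Assertion iv.\ is the case $S^n=x_n-x$. For iii., write $X=X^{x,u}$ and take
\[S^n_t=\int_0^t\big(b(X_s,u^n(s))-b(X_s,u(s))\big)ds+\int_0^t\big(\sigma(X_s,u^n(s))-\sigma(X_s,u(s))\big)dW_s,\]
which tends to $0$ u.c.p.\ by dominated convergence.

For existence, let $X^n$ be the Euler approximation, in which the space argument of the coefficients is frozen at time $\lfloor nt\rfloor/n$. We have $\E\|X^n_t-X^n_{\lfloor nt\rfloor/n}\|^2\le4\Lambda^2/n$. The coefficients are bounded and uniformly continuous in space, uniformly in the control. Hence $X^n$ solves the integral form of \eqref{SDE} up to an error which tends to $0$ u.c.p. Lemma \ref{LemStab}, applied to $X^{n}-X^{n'}$ along arbitrary sequences $n,n'\to\infty$, shows that $(X^n)$ is Cauchy for u.c.p.\ convergence. Its limit solves \eqref{SDE}.
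\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCharts}]
Each $p\in K$ admits $R\in(0,1]$, $C\ge1$, an integer $\kappa\geq0$ with $3C2^{-\kappa}\le R$, and vectors $(w_k)_{k\ge\kappa}$ such that
\[\norm{w_k}\le C2^{-k},\qquad\big(K\cap B(p,5R)\big)+B(w_k,r_k)\subset K.\]
For $p\in\partial K$ this is \eqref{Translation} with $r=r_k$. For $p\in\Ko$, take $B(p,6R)\subset K$ and $w_k=0$. Covering each compact set $K\cap\{j\le\norm x\le j+1\}$, $j\in\mathbb N$, by finitely many of the balls $B(p,R)$ centered in it gives i. We drop the index $i$ and set $v_k:=\sum_{j\ge k}w_j$, which gives ii.

We claim that
\begin{equation}\label{OneStep}
k\ge\kappa,\quad y\in B(p,4R),\quad d_K(y-v_k)\le r_k\quad\Longrightarrow\quad y-v_{k+1}\in K.
\end{equation}
Let $a\in K$ be a nearest point to $y-v_k$. Then $\norm{a-p}\le4R+2C2^{-k}+r_k\le5R$, so that $y-v_{k+1}=(y-v_k)+w_k\in a+B(w_k,r_k)\subset K$. This proves \eqref{OneStep}. By iteration, the same assumptions give $y-v_j\in K$ for all $j>k$, and therefore $y\in K$.

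Now let $y$ be as in iii. The first conclusion is \eqref{OneStep}. If $y'\in B(y,r_{k+1})$, then $y'\in B(p,4R)$ and $d_K(y'-v_{k+1})\le r_{k+1}$. By what precedes, $y'\in K$.
\end{proof}

\subsection{Proofs for Section \ref{SecNec}}\label{SubProofNec}
Given a trajectory $X=X^{x,u}$, we write $J_t:=\ind_{\Ko}(X_t)$ and $O_T:=\E\int_0^T(1-J_t)\,dt$. The expectation in Definition \ref{DefViab} ii.\ is at least $e^{-T}O_T$. To disprove near-viability of $\Ko$ at $x$, it is thus enough to bound $O_T$ from below by a positive constant, for one $T$ and all $u$.

\begin{proof}[Proof of Theorem \ref{ThmNec}]
\underline{Step 1} (regularity of $K$). The homeomorphism $x_1\mapsto\omega(x_1)$ of $[-1,1]$ turns the set \eqref{BadK} into a convex polytope. So $K$ is compact and connected. The odd function $\omega$ has modulus $2\omega$. Near $1$, its difference quotients lie in an interval $[m,M]\subset(0,\infty)$.

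Let $N=3$. The set $K$ is defined by the non-negativity of
\[h_1=x_3+1,\qquad h_2=\omega(x_1)-x_3,\qquad h_3=x_2-\omega(x_1),\qquad h_4=1-x_2.\]
We apply Remark \ref{RemReg} ii.\ to those $h_j$ which vanish at $p\in\partial K$.
\begin{itemize}
\item If $\abs{p_1}<1$, at most one of $h_1,h_2$ and at most one of $h_3,h_4$ vanish. One of the vectors $e=(0,\pm1,\pm1)$ works.
\item If $p_1=1$, at most one of $h_1,h_2$ vanishes. Take $e=(-2/m,-1,e_3)$, with $e_3=1$ if $h_1(p)=0$ and $e_3=-1-2M/m$ otherwise.
\item The case $p_1=-1$ follows from the symmetry $x\mapsto(-x_1,-x_3,-x_2)$ of $K$.
\end{itemize}
For $N>3$, append suitable components $\pm1$ to $e$. Thus $K$ is of class $C^{0,\omega}$ for $N\ge3$.

Let $N=2$. Away from the origin, Remark \ref{RemReg} ii.\ applies to the functions $x_1,h_3,h_4$. One takes $e=(1,-1)$ if $p_1=0$, $e=(0,\pm1)$ if $0<p_1<1$, and $e=(-2/m,-1)$ if $p_1=1$. At the origin, take $w=(r,r+\omega(2r))$, so that $\norm w\le4\omega(r)$ for $r\le1$. If $x\in K$ and $y\in x+B(w,r)$, then $0\le y_1\le x_1+2r$ and $\omega(y_1)\le x_2+\omega(2r)\le y_2$. Also $y_2\le1$ when $x$ and $r$ are small. So \eqref{Translation} holds.

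\underline{Step 2} (the system). The system \eqref{BadSystem} is of class $(\beta,\gamma)$ by subadditivity. It is convex because $(b,\sigma\sigma^*)$ is affine in $u$. It is well-posed because $X^2,\dots,X^N$, and then $X^1$, are given by explicit integrals.

From $x\in K$, use $u=(0,1,0)$ until $\omega(X^1)=x_3$, then $u=(0,0,1)$ until $X^2=x_3$, and then $u=(1,0,0)$ forever. In the last phase $\ell(X)=0$ and the state does not move. Hence $K$ is viable.

\underline{Step 3} (time spent outside $\Ko$). Fix $x\in\Ko$ with $x_3=0$, a control $u\in\mathcal U$ and $T>0$. The coordinate $X^2$ is non-increasing, and $J_t=1$ implies $0<\omega(X_t^1)<X_t^2<1$. Consequently,
\begin{equation}\label{U2}
\int_0^Tu_2(t)J_t\,dt\le1.
\end{equation}
Let $\chi(s):=\arctan(1+s)$. This function is increasing, has oscillation $\pi$ and satisfies $\chi''\le1$. On $[0,1]$ it satisfies $\chi'\ge\frac15$ and $\chi''\le-\frac4{25}$. By It\^o's formula, the drift of $\chi(X^1_t)$ is at most $-u_1(t)/5$ when $J_t=1$, and it is always at most $\frac12$. Taking expectations,
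\begin{equation}\label{U1}
\E\int_0^Tu_1(t)J_t\,dt\le5\pi+\tfrac52O_T.
\end{equation}
To treat $u_0$, let $\tau_k:=T\wedge\inf\{t:X_t^2\le2^{-k}\}$. For $t\in[\tau_k,\tau_{k+1})$ we have $2^{-k-1}<\ell(X_t)\le2^{-k}$. If moreover $J_t=1$, then $0<X_t^1<r_k$. On this interval, the drift of $t_k\chi(X_t^1/r_k)$ is therefore always at most $t_k\gamma_k^2/(2r_k^2)\le\frac12$. When $J_t=1$, it is at most
\[-u_0(t)\,t_k\left(\frac{\beta_k}{10\,r_k}+\frac{\gamma_k^2}{50\,r_k^2}\right)\le-\frac{u_0(t)}{50}.\]
It\^o's formula between $\tau_k$ and $\tau_{k+1}$ yields
\[\E\int_{\tau_k}^{\tau_{k+1}}u_0(t)J_t\,dt\le50\pi t_k+25\,\E\int_{\tau_k}^{\tau_{k+1}}(1-J_t)\,dt.\]
Every $t<T$ with $J_t=1$ belongs to one of the intervals $[\tau_k,\tau_{k+1})$. We sum over $k\ge0$ and add \eqref{U2} and \eqref{U1}. Since $u_0+u_1+u_2=1$, we get
\[T-O_T\le c+28\,O_T,\qquad\text{where }c:=1+5\pi+50\pi\sum_{k\geq0}t_k.\]
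By Proposition \ref{PropDyadic}, $c$ is finite. Thus $O_T\ge(T-c)/29$ for every control, and $\Ko$ is not near-viable.
\end{proof}

\begin{proof}[Proof of the assertions in Example \ref{ExCusp}]
The function $x_2^q/q$ has slope at most $1$ on $[0,1]$. So one of the controls $(0,1,0)$, $(0,0,1)$ brings a given point of $K$ to the axis $x_1=0$ without leaving $K$. Then $(0,\frac12,\frac12)$ brings it to the origin, where $(1,0,0)$ keeps it. Hence $K$ is viable.

Let $\chi\in C^2(\R)$ have compact support and equal $s^2$ on $[-1,1]$. On the strip $\R\times(0,1]$, the function $\Phi(x):=x_2^{2q-2}\chi(x_1/x_2^q)$ is bounded and satisfies $\abs{\partial_1\Phi}+\abs{\partial_2\Phi}\le c\,x_2^{q-2}$ for some $c$. Set $\Psi(x):=\frac{c+1}{q-1}x_2^{q-1}-\Phi(x)$. Since $x_2^{q-2}\ge1$, the drift of $\Psi(X)$ at a point $x$ of the strip is at most
\[-\tfrac12u_0\,\chi''(x_1/x_2^q)-(u_1+u_2).\]
This quantity equals $-1$ on $\Ko$ and is at most $c':=\frac12\sup\abs{\chi''}$ everywhere. For a trajectory starting in $\Ko$, apply It\^o's formula up to $T\wedge\inf\{t:X_t^2\le\varepsilon\}$ and let $\varepsilon\to0$. Since $J_t=0$ once $X^2$ has reached $0$, we obtain $T-O_T\le2\sup\abs\Psi+c'O_T$. For large $T$ this bounds $O_T$ from below.
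\end{proof}

\subsection{Proofs for Section \ref{SecMain}}
\begin{proof}[Proof of Lemma \ref{LemStep}]
Take a minimizing sequence $(u^n)$ in Definition \ref{DefViab} iii., with initial point $a$. The coefficients are bounded, so the laws of $X^{a,u^n}$ on $C([0,1];\R^N)$ are tight. Every limit law is carried by paths $y$ with $\int_0^1(1\wedge d_K(y_t))\,dt=0$, that is, by paths which stay in $K$. Hence $\sup_{t\le1}d_K(X_t^{a,u^n})\to0$ in probability.

Every admissible control is a limit of step controls in $dt\otimes\Prob$-measure on $[0,1)\times\Omega$ (see \cite[Lemma 3.2.6]{Krylov}). By Proposition \ref{PropWP} iii., some step control $u$ therefore satisfies the required inequality. Let $A_0,\dots,A_{m-1}$ be its successive values. They belong to a finite set $U_0\subset U$.

It remains to remove the randomness which does not come from $W$. We use the usual backward induction. View a word $\mathbf c\in U_0^m$ as a deterministic step control, and let $G_m(\mathbf c)$ be the indicator of $\{\sup_{t\le1}d_K(X^{a,\mathbf c}_t)\ge\eta\}$. It is $\F_1^W$-measurable by Proposition \ref{PropWP} i. By Proposition \ref{PropWP} ii., $X^{a,u}=X^{a,\mathbf c}$ on $[0,1]$ on the event $\{(A_0,\dots,A_{m-1})=\mathbf c\}$. So the probability to be bounded equals $\E\,G_m(A_0,\dots,A_{m-1})$, and the same formula holds for every $U_0$-valued step control on this grid. For $j=m-1,\dots,0$, set
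\[G_j(c_0,\dots,c_{j-1}):=\min_{c\in U_0}\E\big[G_{j+1}(c_0,\dots,c_{j-1},c)\mid\F^W_{j/m}\big].\]
The increments of $W$ after time $j/m$ are independent of $\F_{j/m}$, so conditioning on $\F_{j/m}$ gives the same result. It follows that
\[\E\,G_{j+1}(A_0,\dots,A_j)\ge\E\,G_j(A_0,\dots,A_{j-1}),\]
and hence $\E\,G_0\le\eta$. These inequalities become equalities if each $A_j$ is replaced, successively, by the first minimizer in the definition of $G_j(A_0,\dots,A_{j-1})$. The resulting control is, up to a null set, a Brownian step control.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The implications iv.$\Rightarrow$iii.$\Rightarrow$ii.\ are immediate. Assume ii.\ and let $x\in K$. Choose $x_n\in\Ko$ converging to $x$, and controls $u^n$ with $\E\int_0^\infty e^{-t}\ind_{(\Ko)^c}(X_t^{x_n,u^n})\,dt\to0$. We have
\[1\wedge d_K(X_t^{x,u^n})\le\ind_{(\Ko)^c}(X_t^{x_n,u^n})+1\wedge\big\|X_t^{x,u^n}-X_t^{x_n,u^n}\big\|,\]
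so i.\ follows from Proposition \ref{PropWP} iv.

We now assume i., fix $x\in\Ko$ and prove iv. Lemma \ref{LemStep} allows us to work entirely with the filtration $(\F_t^W)$, which we denote by $(\F_t)$ in the rest of the proof.

\underline{Step 1} (set-up). Fix the objects of Proposition \ref{PropCharts}, a dense sequence in $K$ and a point $\bar u\in U$. For $y\in\Ko$, let $\mathsf i(y)$ be the least $i$ with $y\in B(p_i,R_i)$. For this $i$, let $\mathsf k(y)$ be the least $k\ge\kappa_i$ with $2C_i2^{-k}\le\delta_K(y)$. These maps are Borel, and $y-v_{\mathsf i(y),\mathsf k(y)}\in K$.

We construct stopping times $\tau_n\le n$, a control on $[0,\tau_n)$ with trajectory $X$, and $\F_{\tau_n}$-measurable indices $(i_n,k_n)$ such that
\begin{equation}\label{Hn}
X_{\tau_n}\in B(p_{i_n},2R_{i_n}),\qquad k_n\ge\kappa_{i_n},\qquad X_{\tau_n}-v_{i_n,k_n}\in K.
\end{equation}
We start with $\tau_0=0$ and $(i_0,k_0)=(\mathsf i(x),\mathsf k(x))$.

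\underline{Step 2} (one stage). Assume \eqref{Hn} and write $(i,k)=(i_n,k_n)$. Let $a$ be the first term of the dense sequence with $\norm{X_{\tau_n}-v_{i,k}-a}\le r_k/4$, and let $\eta:=2^{-n-2}r_k$. The triple $(i,k,a)$ is $\F_{\tau_n}$-measurable and takes countably many values. We argue on each event on which it is constant.

The process $\widetilde W:=W_{\tau_n+\cdot}-W_{\tau_n}$ is a Brownian motion independent of $\F_{\tau_n}$. Extend the control provisionally by $u(\tau_n+s):=\alpha^{a,\eta}(\widetilde W)(s)$ for $0\le s<1$, and by $\bar u$ afterwards. Let $X$ be the corresponding trajectory. Let $Y$ solve the same equation on $[\tau_n,\tau_n+1]$, with the same control and with $Y_{\tau_n}=a$.

By Proposition \ref{PropWP} i., $Y_{\tau_n+\cdot}$ is the limit of Euler approximations, which are functionals of $\widetilde W$. It is thus independent of $\F_{\tau_n}$ and has the law of $X^{a,\alpha^{a,\eta}(W)}$. Since $\eta\le r_k/4$ and $\eta\le2^{-n-2}$, Lemma \ref{LemStep} gives
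\begin{equation}\label{Guide}
\Prob\Big(\sup_{\tau_n\le t\le\tau_n+1}d_K(Y_t)\ge\frac{r_k}4\ \Big|\ \F_{\tau_n}\Big)\le2^{-n-2}.
\end{equation}
Put $Z:=X-Y$. Let $\tau_{n+1}$ be the minimum of $\tau_n+1$ and of the first time $t\ge\tau_n$ at which
\begin{equation}\label{Stop}
d_K(Y_t)\ge\frac{r_k}4\qquad\text{or}\qquad\norm{Z_t-Z_{\tau_n}}\ge\frac{r_k}2\qquad\text{or}\qquad\norm{X_t-X_{\tau_n}}\ge R_i.
\end{equation}
We retain the control on $[0,\tau_{n+1})$. By Proposition \ref{PropWP} ii., later modifications do not affect $X$ on $[0,\tau_{n+1}]$.

By continuity of the paths, for all $t\in[\tau_n,\tau_{n+1}]$ we have $X_t\in B(p_i,3R_i)$ and
\begin{equation}\label{Tube}
\norm{Z_t-v_{i,k}}\le\tfrac34r_k,\qquad d_K(X_t-v_{i,k})\le d_K(Y_t)+\norm{Z_t-v_{i,k}}\le r_k.
\end{equation}
Proposition \ref{PropCharts} iii.\ then gives, almost surely,
\begin{equation}\label{Safe}
B(X_t,r_{k_n+1})\subset K\quad\text{and}\quad X_t-v_{i_n,k_n+1}\in K\qquad\text{for all }t\in[\tau_n,\tau_{n+1}].
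\end{equation}
If $X_{\tau_{n+1}}\in B(p_i,2R_i)$, set $(i_{n+1},k_{n+1}):=(i,k+1)$. Otherwise set $(i_{n+1},k_{n+1}):=(\mathsf i(X_{\tau_{n+1}}),\mathsf k(X_{\tau_{n+1}}))$, and call this a \textit{reset}. It is well defined because $X_{\tau_{n+1}}\in\Ko$ by \eqref{Safe}. In both cases \eqref{Hn} holds for $n+1$.

\underline{Step 3} (duration of a stage). Let $\Delta_n:=\tau_{n+1}-\tau_n$. By \eqref{Tube}, $\norm Z\le3C_i2^{-k}$ on $[\tau_n,\tau_{n+1}]$. Since $X$ and $Y$ receive the same control, the drift and diffusion coefficients of $Z$ are bounded there by $3LC_i\beta_k$ and $3LC_i\gamma_k$.

If $\Delta_n<s\le1$, one of the three conditions \eqref{Stop} holds at time $\tau_{n+1}<\tau_n+s$. We bound the three conditional probabilities by \eqref{Guide}, \eqref{Exit} and \eqref{Doob} respectively. Since $t_k\le1$, we find
\begin{equation}\label{Duration}
\Prob(\Delta_n<s\mid\F_{\tau_n})\le2^{-n-2}+D_{i_n}\frac s{t_{k_n}},\qquad D_i:=360L^2C_i^2+10\Lambda^2R_i^{-2}.
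\end{equation}
This bound is trivially true for $s>1$ as well. Lemma \ref{LemDur} applies with $\mathcal G_n=\F_{\tau_n}$ and $s_n=t_{k_n}/(4D_{i_n})$. Writing $\tau_\infty:=\lim_n\tau_n$, we obtain
\begin{equation}\label{Summable}
\sum_n\frac{t_{k_n}}{D_{i_n}}<\infty\qquad\text{almost surely on }\{\tau_\infty<\infty\}.
\end{equation}

\underline{Step 4} (the stages do not accumulate). Let $u$ be the control constructed on $[0,\tau_\infty)$, extended by $\bar u$. It is progressively measurable, as a pointwise limit of such controls. The process $X^{x,u}$ is continuous on $\R_+$ and coincides with $X$ on each $[0,\tau_n]$.

Consider an outcome with $\tau_\infty<\infty$. Then the sequence $(X_{\tau_n})$ converges. By \eqref{Hn} and Proposition \ref{PropCharts} i., $(i_n)$ takes finitely many values, so $R_*:=\min_nR_{i_n}>0$. Choose $n_0$ such that $\|X_{\tau_n}-X_{\tau_{n'}}\|\le R_*$ for all $n,n'\ge n_0$. If a reset occurs at a time $\tau_n$ with $n\ge n_0$, then $X_{\tau_n}\in B(p_{i_n},R_{i_n})$. Hence $X_{\tau_{n'}}\in B(p_{i_n},2R_{i_n})$ for all $n'\ge n$, and no further reset occurs.

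There are thus finitely many resets. For large $n$, the index $i_n$ is constant and $k_{n+1}=k_n+1$. By Proposition \ref{PropDyadic}, the series in \eqref{Summable} diverges. We conclude that $\Prob(\tau_\infty<\infty)=0$.

Each stage contains finitely many switches, so $u$ is elementary. By \eqref{Safe}, almost surely $X_t^{x,u}\in\Ko$ for all $t\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMoments}]
We use the control just constructed, with $\omega(r)=r$. Here $r_k=2^{-k}$, $t_k=\frac12$, and there are finitely many indices $i$. Let $D:=\max_iD_i$. The minimality of $\mathsf k(y)$ and the boundedness of $\delta_K$ give $c\in(0,1]$ such that $2^{-\mathsf k(y)}\ge c\,\delta_K(y)$ for all $y\in\Ko$.

By \eqref{Safe}, $\delta_K(X_t)\ge2^{-k_n-1}$ on $[\tau_n,\tau_{n+1}]$. Hence $2^{-k_{n+1}}\ge\frac c2\,2^{-k_n}$, with or without a reset, and
\[\delta_K(X_t)\ge(c/2)^{n+1}\delta_K(x)\qquad\text{for }t\in[\tau_n,\tau_{n+1}].\]
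For $\mu>0$, \eqref{Duration} gives
\[\E[e^{-\mu\Delta_n}\mid\F_{\tau_n}]=\int_0^\infty\mu e^{-\mu s}\,\Prob(\Delta_n<s\mid\F_{\tau_n})\,ds\le2^{-n-2}+\frac{2D}\mu.\]
Using $\Prob(\tau_n\le T)\le e^{\mu T}\E e^{-\mu\tau_n}$, we deduce that
\[\E\Big[\sup_{t\le T}\delta_K(X_t)^{-q}\Big]\le\delta_K(x)^{-q}\,e^{\mu T}\sum_{n\ge0}\Big(\frac2c\Big)^{q(n+1)}\prod_{j<n}\Big(2^{-j-2}+\frac{2D}\mu\Big).\]
For $\mu=4D(2/c)^q$, the series converges by the ratio test. Neither its sum nor $\mu$ depends on $x$ or $T$.
\end{proof}

\subsection{Proof for Section \ref{SecPDMP}}
We use the classical viability theorem \cite[Chapter 4, Theorem 2.10]{CLSW}. Let $F$ be a bounded upper semicontinuous set-valued map with nonempty compact convex values. Then every point of the closed set $K$ starts a solution of $\dot y\in F(y)$ which stays in $K$ if and only if $\min_{v\in F(x)}\langle v,\nu\rangle\le0$ for all $x\in K$ and all proximal normals $\nu$ at $x$. We apply it to $F_\xi(x):=\operatorname{co}b(\xi,x,U)$. We call $\dot X=b(\xi,X,u)$ the \textit{frozen system}. Our assumption is $I(\omega,\beta,0)=\infty$.

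\begin{proof}[Proof of Theorem \ref{ThmPDMP}]
Clearly i.\ implies ii. Assume ii.\ and fix $\xi\in E$. Whatever the control, no jump occurs up to time $t$ with probability at least $e^{-t\sup\theta}$. On this event $X$ follows the frozen system with a deterministic control. Hence $\Ko$ is near-viable for the frozen system, with discount rate $1+\sup\theta$. By Theorem \ref{ThmMain}, $K$ is approximately viable for it. By the Arzel\`a--Ascoli theorem, a minimizing sequence of trajectories has a locally uniformly convergent subsequence. The limit stays in $K$ and solves $\dot y\in F_\xi(y)$, since $F_\xi$ is continuous with compact convex values. This gives iii.

Assume iii.\ and fix $\xi\in E$ and $x\in K$. Let $y$ be a solution of $\dot y\in F_\xi(y)$ which starts from $x$ and stays in $K$. By Aumann's convexity theorem and Filippov's selection lemma \cite[Chapter 8]{AF}, for each $n$ there is a measurable control $u^n$ such that $\dot y$ and $b(\xi,y,u^n)$ have the same integral over every interval $[\frac jn,\frac{j+1}n]$. Thus
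\[\sup_{t\ge0}\Big\|y_t-x-\int_0^tb(\xi,y_s,u^n(s))\,ds\Big\|\le\frac{2\Lambda}n.\]
By Lemma \ref{LemStab}, the frozen trajectories driven by $u^n$ converge to $y$ locally uniformly. So $K$ is approximately viable for the frozen system.

The proof of Theorem \ref{ThmMain}, with $d=0$, now gives for each $x\in\Ko$ a deterministic control $u(\xi,x,\cdot)$ which keeps the frozen trajectory in $\Ko$. This control is Borel in $(x,t)$. Indeed, each choice in the construction is the least index satisfying a Borel condition. Given these choices, the paths of a stage depend continuously on $X_{\tau_n}$, and the duration of the stage is a hitting time of a closed set. By induction, $\tau_n$, $X_{\tau_n}$ and all the choices are Borel functions of $x$.

Extend $u$ by a constant for $x\notin\Ko$, and take $u_n:=u$ for all $n$. The jumps do not move $X$, and they do not accumulate because $\theta$ is bounded. By induction on the jumps, a trajectory starting in $E\times\Ko$ stays there forever. This is i.
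\end{proof}

\end{document}
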